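# Smallest Witnesses and Counterexamples for Branching-Time Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence for a temporal property, in the sense of Rensink, is a part of a model that fixes the verdict however the rest is filled in. Its *closed* states record that no further transitions leave them. We ask, for each fixed formula, how hard it is to find evidence with few states.

The main result is a dichotomy for all formulas of the modal μ-calculus, and hence of CTL and CTL\*. Closed states turn evidence into a hypergraph. If the optimal evidence for a formula has bounded submodular width, then deciding whether a model contains evidence with at most $k$ states is fixed-parameter tractable. Otherwise it is not, assuming the Exponential Time Hypothesis. This holds both for Kripke inputs and for partial inputs. For partial inputs, the criterion is undecidable already for CTL.

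For counterexamples to ACTL\* formulas in Kripke models we prove a second dichotomy, which is decidable. Either the smallest tree-like counterexample is always within a constant factor of the smallest counterexample, or no polynomial-time algorithm achieves any constant factor unless P = NP.

## 1 Introduction

A model checker is more useful if it explains its verdict, and an explanation meant for a person has to be small. For linear-time properties the usual explanation is a trace. For universal branching-time properties it is a tree-like counterexample [4]. Neither covers full CTL, where a verdict may depend on the absence of transitions.

Rensink [20] recently proposed a uniform notion. Evidence is a submodel in which some states are declared closed, and which forces the verdict in every completion. He characterises minimal evidence for the core CTL operators and shows how to draw it on the states of the checked model. The extension to CTL\* is left as future work, and the cost of generating evidence is only touched upon.

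For a whole formula, minimal evidence for each operator does not add up to smallest evidence. Explanations of different subformulas can share states, and closing one state brings in all its successors. We therefore address two questions:

*(i)* for which formulas can small evidence be found efficiently, and

*(ii)* for which formulas is little lost by using tree-like evidence, which ignores sharing?

Throughout, the formula is fixed, the model is the input, and size is the number of states.

We answer (i) for the entire modal μ-calculus. Efficiency here means fixed-parameter tractability in the size of the evidence, which suits the setting of a large model and a small picture. The lower bound assumes the Exponential Time Hypothesis (ETH). We answer (ii) for a logic that contains the negations of all ACTL\* formulas.

Section 2 gives the definitions, and Section 3 the main theorem. Section 4 shows that its criterion is undecidable for partial inputs. Section 5 treats tree-like evidence. Sections 6 and 7 discuss related work and conclude. All proofs are in Appendix A.

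## 2 Definitions

We fix a finite set $P$ of propositions. Models and submodels follow [20], except that we add a root and label propositions only.

**Definition 1 (model, submodel).** A *model* is a tuple $M=\langle S,C,R,L,s_0\rangle$ with states $S$, *closed* states $C\subseteq S$, transitions $R\subseteq S\times S$, a partial labelling $L:S\times P\rightharpoonup\{\mathrm{tt},\mathrm{ff}\}$ and a root $s_0$. States outside $C$ are *open*. The model is *Kripke* if $C=S$ and $L$ is total.

$M_1$ is a *submodel* of $M_2$, written $M_1\sqsubseteq M_2$, if they have the same root, each of $S_1,C_1,R_1,L_1$ is contained in its counterpart, and every state in $C_1$ has the same successors in both.

We write $u\to v$ for a transition and $\mathrm{succ}(u)$ for the set of successors of $u$, which may be empty. A label is *known* where $L$ is defined.

Formulas are those of the modal μ-calculus, into which CTL and CTL\* translate [5]. They are evaluated at the root of a Kripke model and are invariant under bisimulation.

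**Definition 2 (evidence).** A finite model $E$ is *evidence* for $\varphi$ if every Kripke supermodel of $E$ satisfies $\varphi$. It is evidence *in* $M$ if moreover $E\sqsubseteq M$.

A witness for $\varphi$ is evidence for $\varphi$, and a counterexample is evidence for $\neg\varphi$, so one notion suffices. In [20], evidence explains one operator in terms of its children. Here it explains the whole formula in terms of propositions.

**Definition 3 (morphism).** A *morphism* $h:E\to M$ is a map on states that preserves the root, transitions and known labels, such that for every closed $u$, the state $h(u)$ is closed and $\mathrm{succ}(h(u))=h(\mathrm{succ}(u))$. Its *image* $h(E)\sqsubseteq M$ consists of the images of the states, closed states, transitions and labels of $E$.

**Lemma 4.**

1. The image of evidence for $\varphi$ under a morphism is evidence for $\varphi$.
2. The part of evidence for $\varphi$ that is reachable from the root is evidence for $\varphi$.
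3. It is decidable whether a finite model is evidence for $\varphi$.

We also need some notions from constraint satisfaction. A *tree decomposition* of a hypergraph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a subtree.

Consider the monotone submodular functions $b$ on vertex sets with $b(\emptyset)=0$ and $b(e)\le1$ for every edge $e$. The *submodular width* is the least $w$ such that, for each such $b$, some tree decomposition has $b(B)\le w$ for all bags $B$.

A *CSP instance* consists of variables and constraints, each constraint being given by a list of its allowed tuples. Its hypergraph has the scopes of the constraints as edges.

A problem is *fixed-parameter tractable* (FPT) if it is solvable in time $f(k)\,n^{O(1)}$, where $k$ is the parameter, $n$ is the input size and $f$ is computable. ETH says that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

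**Theorem 5 (Marx [17]).** Let $\mathcal H$ be a recursively enumerable class of hypergraphs. Consider CSP instances with hypergraph in $\mathcal H$, parameterised by that hypergraph. If $\mathcal H$ has bounded submodular width, their satisfiability is FPT. Otherwise it is not FPT, unless ETH fails.

## 3 Small Evidence

Let $\mathcal I$ be either the class of finite Kripke models or the class of all finite models. The first is the setting of ordinary model checking. The second, which we call *partial inputs*, also covers a partly explored state space, or given evidence that is to be made smaller. We study the following problem.

> $\mathrm{Small}(\varphi,\mathcal I)$: given $M\in\mathcal I$ and a parameter $k$, is there evidence for $\varphi$ in $M$ with at most $k$ states?

**Definition 6 (optimal evidence).** Evidence in $M$ is *optimal in $M$* if it has the fewest states, subject to that the fewest transitions, and subject to that is $\sqsubseteq$-minimal. It is *$\mathcal I$-optimal* if it is optimal in some member of $\mathcal I$.

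For partial inputs, $\mathcal I$-optimal just means $\sqsubseteq$-minimal, because minimal evidence is optimal in itself.

The treewidth of evidence does not measure how hard it is to find. Minimal evidence for $\mathsf{AG}\,p$ can be any graph reachable from its root, yet finding it involves no choice. Once a closed state has been placed in the input, the set of its successors is determined. The next definition accounts for this.

**Definition 7 (cone, width).** The *cone* of a state $u$ is the least set $\mathrm{cone}(u)$ that contains $u$ and all successors of its closed members. Put
$$F(u)=\mathrm{cone}(u)\setminus\mathrm{cone}(s_0).$$
The hypergraph $H(E)$ of a finite model $E$ has vertex set $S\setminus\mathrm{cone}(s_0)$. Its edges are the non-empty sets among $F(u)$, for states $u$, and $F(u)\cup F(v)$, for transitions $u\to v$. The *width* of $E$ is the submodular width of $H(E)$.

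**Theorem 8 (dichotomy for small evidence).** Let $\varphi$ be a μ-calculus formula, and let $\mathcal I$ be the class of finite Kripke models or the class of all finite models.

1. If the $\mathcal I$-optimal evidence for $\varphi$ has bounded width, then $\mathrm{Small}(\varphi,\mathcal I)$ is FPT.
2. Otherwise $\mathrm{Small}(\varphi,\mathcal I)$ is not FPT, unless ETH fails.

The delicate case is Clause 2 for Kripke inputs. A hard instance must fill in everything that the evidence leaves open, and this can create new, cheaper explanations. The proof fills in with trees, and uses the transition count in Definition 6 to show that the trees give no advantage.

**Table 1.** Minimal evidence for some formulas.

| Formula | Shape of minimal evidence | Width |
|---|---|---|
| any $\Diamond$-free formula in positive normal form | the cone of the root | $0$ |
| $\mathsf{EF}\,\mathsf{AG}\,p$ | an open path into one cone | $\le1$ |
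| $\mathsf{AX}\,\mathsf{EF}\,p$ | a closed root and merging paths | $\le1$ |
| $\mathsf{AX}(\mathsf{EF}\,p\wedge\mathsf{EF}\,q)$ | can contain a subdivided $K_{n,n}$ | unbounded |

**Proposition 9.** The entries of Table 1 are correct. In the last row, the width is already unbounded on evidence that is optimal in Kripke models.

The third row is the directed Steiner tree problem with its edges reversed, for which a fixed-parameter algorithm is classical [6]. The fourth row shows that one extra conjunct can destroy tractability.

## 4 Limits of the Criterion

One might hope to extend Table 1 to a procedure that classifies every formula. For partial inputs this is impossible.

**Theorem 10 (undecidability).** It is undecidable whether the $\sqsubseteq$-minimal evidence for a given CTL formula has bounded width. Hence, assuming ETH, it is undecidable whether small evidence for a given CTL formula is FPT on partial inputs.

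The proof uses closed states together with unknown labels. If two paths must end in the same truth value under every completion, and that value is unknown, they must end in the same state. In this way evidence can be forced to contain a grid. The argument does not apply to Kripke inputs.

## 5 Tree-Like Evidence

*Existential formulas* are built from literals by $\wedge$, $\vee$ and operators $\mathsf E\mathcal A$. Here $\mathcal A$ is a nondeterministic finite or Büchi automaton whose transitions are labelled by existential formulas. The formula $\mathsf E\mathcal A$ holds at $u_1$ if there are a path $u_1u_2\cdots$ and an accepting run whose $i$th label holds at $u_i$.

The negations of LTL and ACTL\* formulas, with quantification over infinite paths, translate into this logic. The logic in turn translates into the $\Box$-free μ-calculus.

Existential formulas remain true when states and transitions are added. So a fully labelled model is evidence exactly when it satisfies the formula on its own, with all states regarded as closed. On Kripke inputs, keeping all labels costs no states. In this section we may therefore forget closedness. A *witness* is a finite rooted labelled graph satisfying $\varphi$, and *homomorphisms* preserve the root, labels and transitions.

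**Definition 11 (tree-like).** A graph is *tree-like* if it consists of a tree directed away from the root, together with *back transitions* from states to themselves or to ancestors, such that the cycles closed by these transitions are pairwise disjoint.

For a finite Kripke model $M$ satisfying $\varphi$, let $\mathrm{opt}(M)$ be the least size of a witness that is a subgraph of $M$. Let $\mathrm{tl}(M)$ be the least size of a tree-like witness with a homomorphism into $M$.

Taking images shows that $\mathrm{opt}(M)\le\mathrm{tl}(M)$.

**Theorem 12 (dichotomy for approximation).** For every existential formula $\varphi$, exactly one of the following holds, and it is decidable which.

1. There is a constant $K$ with $\mathrm{tl}(M)\le K\cdot\mathrm{opt}(M)$ for all $M$. A witness in $M$ of size at most $K\cdot\mathrm{opt}(M)$ can be computed in polynomial time.
2. The ratio $\mathrm{tl}(M)/\mathrm{opt}(M)$ is unbounded. No polynomial-time algorithm approximates $\mathrm{opt}$ within a constant factor unless P = NP. For any $\varepsilon>0$, none achieves the factor $2^{\log^{1-\varepsilon}n}$ on models with $n$ states unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

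**Example 13.** Read the following operators over finite paths. The formula $\mathsf E[(\mathsf{EF}\,p)\,\mathsf U\,q]$ falls under Clause 1, since one path to $p$ from the last state before $q$ serves all earlier states.

The formula $\mathsf E[\mathsf{EX}(r\wedge\mathsf{EF}\,p)\,\mathsf U\,q]$ falls under Clause 2. Every state on the main path may need a long side path. These side paths can coincide in the model, but a tree-like witness must repeat them.

## 6 Related work

Closed states and the submodel order are due to Rensink [20]. Quantifying over all completions of a partial model goes back to the thorough semantics of Bruns and Godefroid [1].

Clarke et al. [3] show that minimising a linear witness is NP-complete when fairness constraints are part of the input. Tree-like counterexamples were introduced in [4], and Jiang and Ciardo [14] compute smallest ones for existential CTL. Theorem 12 determines when this approach is within a constant factor of the smallest submodel. For Markov decision processes, inapproximability of smallest counterexamples is shown in [11].

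The closest earlier classification is that of Feldmann and Marx [9] for directed Steiner networks. They derive algorithms from bounds on the width of minimal solutions, and Amarilli, Groz and Wein [10] do the same for walks of prescribed length modulo a constant. We follow that principle. Those works concern conjunctions of path requirements, whereas Theorem 8 allows arbitrary nesting, negation and fixpoints.

Submodular width and Theorem 5 are due to Marx [17]. Our contribution in Theorem 8 is the correspondence, in both directions, between evidence and constraint satisfaction. Encoding an instance in copies of the elements of a minimal structure is a technique found in Grohe [12]. Cones resemble the extension of query atoms along functional dependencies [2].

Forcing a grid by quantifying over state labellings is known from quantified CTL [16]. Theorem 10 must in addition control *all* minimal evidence, including evidence in which the quantified labels are known. The list-decoding step in Theorem 12 follows reductions to set cover [8, 18].

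## 7 Conclusion and future work

The two questions have the following answers.

*(i) For which formulas can small evidence be found efficiently?* Assuming ETH, the problem is fixed-parameter tractable exactly when optimal evidence has bounded width, measured on the hypergraph of its cones (Theorem 8). For partial inputs, this property is undecidable (Theorem 10).

*(ii) For which formulas is little lost by using tree-like evidence?* For existential formulas, it is decidable whether the loss is at most a constant factor. When it is not, no other polynomial-time method achieves a constant factor either, unless P = NP (Theorem 12).

Two problems remain open.

*Kripke inputs.* We do not know whether the criterion of Theorem 8 is decidable for Kripke inputs.

*Simpler width measures.* Table 1 shows that treewidth cannot replace submodular width. We do not know whether hypertree width can, on the hypergraph classes that arise from formulas.

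## A Proofs of the Main Results

### Proof of Lemma 4

**Clause 1.** Let $h:E\to M$ be a morphism, and let $N$ be a Kripke supermodel of $h(E)$. Build a Kripke model $N'$ on the disjoint union of $E$ and $N$, with the root of $E$. Give each state $u$ of $E$ the labels of $h(u)$ in $N$. If $u$ is open in $E$, also give it transitions to all successors of $h(u)$ in $N$. Then $N'$ is a supermodel of $E$, so it satisfies $\varphi$.

The map that is $h$ on $E$ and the identity on $N$ preserves labels and transitions. It also maps the successors of each state onto the successors of its image. For open $u$ this holds by construction. For closed $u$, the state $h(u)$ is closed in $h(E)$, so its successors in $N$ are exactly $h(\mathrm{succ}(u))$. The map is therefore a bisimulation, and $N$ satisfies $\varphi$.

**Clause 2.** Take a Kripke supermodel of the reachable part, with its additional states renamed apart from $E$. Add the unreachable states of $E$ with their transitions, and complete their labels. This gives a Kripke supermodel of $E$ without changing anything reachable from the root.

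**Clause 3.** Satisfiability is decidable for the μ-calculus with nominals and the universal modality (Sattler and Vardi, *The hybrid μ-calculus*, IJCAI 2001). Use a nominal for each state of $E$. In that logic one can say that these states are distinct, that they have the known labels and the transitions of $E$, that the closed ones have no other successors, and that the root satisfies $\neg\varphi$. This is unsatisfiable exactly when $E$ is evidence. ∎

### Proof of Theorem 8

**Clause 1.** Let the integer $w$ bound the width. Given $M$ and $k$, list up to isomorphism all evidence $W$ with at most $k$ states and width at most $w$. This takes time computable from $k$: being evidence is decidable by Lemma 4, and the width bound is a first-order statement about finitely many real numbers.

There is evidence in $M$ with at most $k$ states if and only if some listed $W$ has a morphism into $M$. In one direction, take optimal evidence in $M$ and its inclusion. In the other, take the image and apply Lemma 4.

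Fix a listed $W$. A *local morphism* on a set $X$ of its states is a map from $X$ to $M$ that satisfies all morphism conditions mentioning only states of $X$. Every condition mentions only states of some $\mathrm{cone}(u)$, or of some $\mathrm{cone}(u)\cup\mathrm{cone}(v)$ with $u\to v$.

Given the image of $u$, there are at most $k^k$ local morphisms on $\mathrm{cone}(u)$. Indeed, the image of a closed state must have at most $k$ successors, so there are at most $k$ choices for each further state met when exploring the cone from $u$. Hence the local morphisms on all the sets above can be listed in FPT time.

For each local morphism $g$ on $\mathrm{cone}(s_0)$ that preserves the root, keep the listed maps that agree with $g$, and restrict them to the states outside $\mathrm{cone}(s_0)$. Discard $g$ if some list becomes empty. The lists with non-empty scope form a CSP instance with hypergraph $H(W)$. Its solutions are the morphisms extending $g$. Theorem 5, applied to the class of all hypergraphs of submodular width at most $w$, completes the algorithm.

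**Clause 2.** By exhaustive search, we can compute for every $i$ a model $M_i\in\mathcal I$ and evidence $W_i$, optimal in $M_i$, of width greater than $i$. Then $H(W_i)$ has more than $i$ vertices. So these hypergraphs form a decidable class of unbounded submodular width. By Theorem 5, it suffices to reduce its CSP instances to $\mathrm{Small}(\varphi,\mathcal I)$.

Let $I$ be an instance with hypergraph $H(W)$, where $(W,M)=(W_i,M_i)$. Let $k$ be the number of states of $W$. Cones refer to $W$, all of whose states are reachable by Lemma 4. Call an assignment to a set of variables *admissible* if it satisfies every constraint whose scope lies in that set.

*Construction.* We build a model $M'$ in three steps.

1. Take all *pairs* $(u,t)$ where $u$ is a state of $W$ and $t$ is an admissible assignment to $F(u)$. The root is $(s_0,\emptyset)$. Put $(u,t)\to(v,t')$ if $u\to v$ in $W$ and $t\cup t'$ is a well-defined admissible assignment. If $u$ is closed in $W$, then $F(v)\subseteq F(u)$, so there is exactly one such $t'$, the restriction of $t$.

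2. Repeatedly delete any pair $(u,t)$ that, for some transition $u\to v$ of $W$, has no successor of the form $(v,t')$. The restrictions of a solution of $I$ are never deleted. So if the root is deleted, we reject.

3. For each remaining pair $(u,t)$ with $u$ open in $W$, add a private *path state* for each path $u\to v_1\to\dots\to v_j$ of $M$ with $1\le j\le k$. Connect these as a tree below $(u,t)$, by path extension. Add one disjoint copy of $M$, and give each path state of length $k$ transitions to the successors of $v_k$ in that copy.

Let $\pi$ send a pair to its first component, a path state to its last state, and the copy of $M$ to $M$. Each state of $M'$ inherits its labels and closedness from its $\pi$-image in $M$. Then $M'\in\mathcal I$.

The map $\pi$ sends the successors of each state onto the successors of its image. For pairs over states closed in $W$ this follows from Step 2, and for all other states from Step 3. So $\pi:M'\to M$ is a morphism.

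If $F(u)$ is non-empty, it is the scope of a constraint, whose list contains every admissible $t$. The construction therefore takes time polynomial in $I$, times a computable function of the hypergraph. We claim that $I$ has a solution if and only if $M'$ contains evidence with at most $k$ states.

*Only if.* Let $\sigma$ be a solution. Take the pairs $(u,\sigma|_{F(u)})$, with the transitions, closed states and labels of $W$. A pair over a closed state of $W$ has no further successors in $M'$. So this is a submodel of $M'$ isomorphic to $W$.

*If.* Let $E\sqsubseteq M'$ be evidence with at most $k$ states. By Lemma 4, we may assume that all its states are reachable. Then $E$ does not meet the copy of $M$, which is too far from the root.

The image $\pi(E)$ is evidence in $M$. Since $W$ is optimal in $M$, this image has exactly $k$ states and at least $|R_W|$ transitions. In particular, $\pi$ is injective on $E$, and $|R_E|\ge|R_W|$.

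Let $E_0$ be the set of pairs in $E$, and let $j=k-|E_0|$. Each of the $j$ path states of $E$ has exactly one incoming transition, and no transition leads from a path state to a pair. Hence $E$ has at least $|R_W|-j$ transitions inside $E_0$. These are mapped by $\pi$ to distinct transitions of $W$ inside $\pi(E_0)$.

Each of the $j$ states of $W$ outside $\pi(E_0)$ has an incoming transition in $W$. Counting now shows two things:

- every transition of $W$ into $\pi(E_0)$ is the image of a transition inside $E_0$;
- every other state of $W$ has exactly one incoming transition.

As all states are reachable, the states outside $\pi(E_0)$ form trees hanging from $\pi(E_0)$. By Step 2, we can extend $E_0$ down these trees. We obtain one pair $(u,t_u)$ for each state $u$ of $W$, such that $(u,t_u)\to(v,t_v)$ whenever $u\to v$ in $W$.

Define $\sigma(v)=t_v(v)$ for every variable $v$. If $v\in F(u)$, there is a path from $u$ to $v$ on which all states except possibly the last are closed. Along this path assignments are only restricted, so $t_u(v)=t_v(v)$. Thus $\sigma$ extends every $t_u$. Every scope has the form $F(u)$, or $F(u)\cup F(v)$ with $u\to v$. So $\sigma$ satisfies all constraints. ∎

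### Proof of Proposition 9

We use two immediate facts. A hypergraph with a tree decomposition whose bags are edges has submodular width at most 1. A hypergraph with edges of size at most two and treewidth $t$ has submodular width at least $(t+1)/2$, as $b(X)=|X|/2$ shows.

*Row 1.* Delete from evidence $E$ a transition that leaves an open state. Any Kripke supermodel of the result becomes a supermodel of $E$ when that transition is added, and $\Diamond$-free formulas survive the deletion of transitions. So the result is still evidence. Minimal evidence therefore has no such transitions, and by Lemma 4 it is the cone of its root.

*Row 2.* A model is evidence exactly when some reachable state has a cone consisting of closed states where $p$ is known true. Otherwise, set unknown labels to false and give each open state a successor violating $p$. Minimal evidence thus consists of a shortest path to such a state, which is open until its end, and that state's cone. The first fact applies.

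*Row 3.* A model is evidence exactly when its root is closed and every successor of the root reaches a state where $p$ is known true. In minimal evidence only the root is closed. Every other state has at most one outgoing transition, which leads closer to $p$. The hypergraph is therefore a forest.

*Row 4.* For $1\le a,b\le n$, take transitions
$$s_0\to c_{ab}\to d_{ab},\qquad d_{ab}\to P_a,\qquad d_{ab}\to Q_b.$$
Let $p$ hold only at the $P_a$, and $q$ only at the $Q_b$. Evidence in this Kripke model needs every transition, and optimal evidence closes only the root. Its hypergraph, apart from singleton edges, is a subdivided $K_{n,n}$. The second fact applies. ∎

### Proof of Theorem 10

The finite sets of Wang tiles that do not tile the plane are recursively inseparable from those that have a doubly periodic tiling [13]. Given a tile set $T$, we construct a CTL formula $\varphi_T$. Its minimal evidence will have bounded width in the first case and unbounded width in the second. This proves the first statement, and the second follows by Theorem 8.

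*The formula.* The propositions are $x,z,p,q$ and the *sorts*: the tiles, $\mathit{right}$, $\mathit{up}$ and $\mathit{hub}$. Let $\mathit{one}$ say that exactly one sort holds, and let $\mathit{cell}$ be the disjunction of the tiles. For $a\in\{\mathit{right},\mathit{up}\}$, let $\mathit{match}_a(\tau)$ be the disjunction of the tiles that may follow $\tau$ in direction $a$. Abbreviate
$$[a]\psi=\mathsf{AX}(a\to\mathsf{AX}\,\psi),\qquad \langle a\rangle\psi=\mathsf{EX}(a\wedge\mathsf{EX}\,\psi),\qquad \mathsf{All}\,\psi=\mathsf{AX}(\neg\mathit{hub}\to\mathsf{AG}\,\psi),$$
and $\mathsf{Diag}\,\psi=[\mathit{right}][\mathit{up}]\psi\wedge[\mathit{up}][\mathit{right}]\psi$. Define
$$\begin{aligned}
\mathit{shape}&=\mathsf{AX}\,\mathit{one}\wedge\mathsf{All}(\mathit{one}\wedge\neg\mathit{hub})\wedge\textstyle\bigwedge_{\tau,a}\mathsf{All}\big(\tau\to\langle a\rangle\mathit{true}\wedge[a]\mathit{match}_a(\tau)\big),\\
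\mathit{square}&=\mathsf{All}\big(\mathit{cell}\to\mathsf{Diag}\,x\vee\mathsf{Diag}\,\neg x\big),\\
\mathit{step}&=\mathsf{All}\big(\mathit{cell}\to(x\to[\mathit{up}]x)\wedge(\neg x\to[\mathit{up}]\neg x)\wedge(\neg x\wedge\neg z\to[\mathit{right}]\neg x)\big),\\
\mathit{link}&=\mathsf{EX}\big(\mathit{hub}\wedge\mathsf{EX}(\mathsf{EX}\,p\wedge\mathsf{EX}\,q\wedge\mathsf{EX}\,z)\big),\\
\varphi_T&=\mathit{shape}\wedge\mathit{square}\wedge(\mathit{step}\to\mathit{link}).
\end{aligned}$$

*The structure of evidence.* Let $E$ be evidence for $\varphi_T$. Its root is closed, since otherwise a completion could add a successor without a sort. All sort labels of the root's successors are known, since flipping one would violate $\mathit{one}$.

Let $Z$ be the set of states reachable from the non-hub successors of the root. For the same two reasons, these states are closed and their sort labels are known. In particular, $Z\subseteq\mathrm{cone}(s_0)$.

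A *cell* is a state of $Z$ carrying a tile. Its *right* and *upper neighbours* are reached in two steps, through a state of the corresponding sort. Every cell has neighbours of both kinds, and they are cells with matching tiles. Its *diagonal neighbours* are reached by one move of each kind, in either order. Since $\mathit{square}$ holds in every completion, we have:

> $(*)$ If $x$ is unknown at a diagonal neighbour of a cell, then that cell has no other diagonal neighbour.

A *column* is a connected component of the cells under the upper-neighbour relation, ignoring direction. A *link* to a state $v$ consists of a path $s_0\to h\to d$ and transitions from $d$ to states $P$, $Q$ and $v$, where $\mathit{hub}$, $p$ and $q$ are known true at $h$, $P$ and $Q$ respectively.

*If $T$ does not tile the plane.* By compactness, it does not tile some $n_0\times n_0$ square. Let $E$ be minimal evidence. We show that at most $n_0$ links suffice to guarantee $\mathit{step}\to\mathit{link}$.

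If $z$ is known true at a linked state, one link suffices. Suppose there is no such state. Call a state *low* if it is linked or $z$ is known false there. A *chain* is a sequence of columns $K_0,\dots,K_n$ such that $x$ is known false somewhere in $K_0$, and for each $i<n$ some low cell of $K_i$ has a right neighbour in $K_{i+1}$.

Some chain ends in a column where $x$ is known true somewhere. Otherwise, complete $E$ without adding states or transitions, as follows:

- among the cells, make $x$ false exactly on the columns reached by chains;
- make $z$ false exactly on the low states;
- make all other unknown labels false.

This completion satisfies $\mathit{step}$ and violates $\mathit{link}$, a contradiction.

Choose a shortest such chain. Then $x$ is unknown throughout $K_1,\dots,K_{n-1}$. Fix $i\le n-2$, and call a cell of $K_i$ *good* if it has a right neighbour in $K_{i+1}$. At least one cell is good. A good cell has a diagonal neighbour in $K_{i+1}$, which is unique by $(*)$.

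Let $c'$ be an upper neighbour of $c\in K_i$. If either of them is good, then $c$ has a diagonal neighbour $d\in K_{i+1}$. By $(*)$, $d$ is a right neighbour of $c'$ and an upper neighbour of every right neighbour of $c$. Hence both are good. As $K_i$ is connected, all its cells are good.

We can therefore choose cells $c_{i,0}\in K_i$ for $0\le i<n$, each a right neighbour of the previous one. Let $c_{i,j+1}$ be any upper neighbour of $c_{i,j}$. By induction on $j$ and uniqueness of diagonal neighbours, $c_{i+1,j}$ is a right neighbour of $c_{i,j}$. This tiles an $n\times n$ square, so $n<n_0$.

In any completion satisfying $\mathit{step}$, the value of $x$ is constant on columns, false on $K_0$ and true on $K_n$. At a step of the chain where it changes from false to true, $z$ must hold at the low cell of that step. That cell is then linked. So at most one link per step suffices.

Now keep only the root and $Z$ as closed states, with their transitions, together with the successors of the root and the chosen links. Keep the labels of all these states. The truth of $\mathit{shape}$ and $\mathit{square}$ depends only on the retained part, so this submodel is evidence. By minimality it equals $E$. Hence $H(E)$ has at most $4n_0$ vertices, and its width is bounded.

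*If $T$ has a tiling with period $m$ in both directions.* Fix $n$ and put $N=n^2$. Take cells $(i,j)$ for $0\le i<N+m$ and $j\in\mathbb Z_m$, labelled according to the tiling. The upper neighbour of $(i,j)$ is $(i,j+1)$. Its right neighbour is $(i+1,j)$, except that the last column leads to column $N$. Realise these moves through intermediate states of the right sorts, and close all these states.

Let $x$ be known false on column 0, known true on the columns from $N$ onwards, and unknown elsewhere. Leave $z$ unknown everywhere. The root is closed, and its successors are $(0,0)$ and an open hub.

The hub has open successors $d_{ab}$ for $0\le a,b<n$. The state $d_{ab}$ has transitions to the cell $(an+b,0)$ and to open states $P_a$ and $Q_b$. The label $p$ is known true at the $P_a$, the label $q$ is known true at the $Q_b$, and both are unknown elsewhere.

Every completion satisfies $\mathit{shape}$ and $\mathit{square}$. If it satisfies $\mathit{step}$, then $x$ changes from false to true after some column $i<N$. Then $z$ holds at $(i,0)$, so $\mathit{link}$ holds. The model is thus evidence.

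Every transition into or out of $d_{ab}$ is needed. Delete one, make $x$ true exactly beyond column $an+b$, make $z$ true exactly on that column, and make all other unknown labels false. The result satisfies $\mathit{step}$ and violates $\mathit{link}$.

So minimal evidence in this model retains all these transitions, and the grid remains in the cone of its root. Its hypergraph, apart from singleton edges, is a subdivided $K_{n,n}$. The width is therefore unbounded. ∎

### Proof of Theorem 12

Call a witness *minimal* if no proper subgraph with the same root is a witness. Let $c\ge1$ bound the number of $\Diamond$-subformulas in the μ-calculus translation of $\varphi$. The evaluation game has positional winning strategies [7]. Keeping only the transitions used by such a strategy shows that minimal witnesses have out-degree at most $c$.

Let $d$ be the nesting depth of $\mathsf E$ in $\varphi$. Let $\mathcal T$ be the class of minimal tree-like witnesses in which each branch meets at most $d$ cycles.

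Every witness $M$ receives a homomorphism from a member of $\mathcal T$, by the construction of [4]. For $\mathsf E\mathcal A$, take a finite or lasso-shaped accepting path in the product of $M$ and $\mathcal A$, with its first position outside the cycle. At each position, attach an inductively obtained witness for the transition label. For a conjunction, identify the roots of the two witnesses. Finally, pass to a minimal subgraph satisfying $\varphi$.

*The criterion.* Encode a tree-like graph as a tree, by marking the states on cycles and the top and bottom state of each cycle. A back transition then goes from a bottom state to the nearest top state at or above it.

The encodings of members of $\mathcal T$ are trees of degree at most $c$, and they form a set definable in monadic second-order logic. By [21], we can compute a deterministic bottom-up tree automaton for this set. Discard the automaton states that occur in no accepting run, and call the remaining $\theta$ states *types*. A type is *big* if infinitely many trees have it. The type of a node is that of its subtree.

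Say that $\varphi$ *ramifies* if some accepted tree has a node $y$ with two distinct children such that one has a big type, and the subtree of the other contains a node $y'$ of the same type as $y$. Bigness and this condition are reachability properties of the automaton, so they are decidable. We show that Clause 1 holds if $\varphi$ does not ramify, and Clause 2 if it does. The clauses clearly exclude each other.

**If $\varphi$ does not ramify.** Let $h$ be a homomorphism from $T\in\mathcal T$ to a witness $M$. Annotate each node $y$ with its type, with $h(y)$, and with a value $a(y)$. If $y$ lies on a cycle but is not its top, $a(y)$ is the image of that top. Otherwise $a(y)=\bot$.

Correctness of an annotation, including the condition on back transitions, can be checked between each node and its children. So the annotated trees are accepted by an automaton of size polynomial in $M$. A smallest accepted tree can be computed, in compressed form, in polynomial time [15].

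No branch of a smallest tree repeats an annotation, because we could replace the upper subtree by the lower one. On a branch, $a$ takes at most $d+1$ values. Each branch thus has at most $\theta(d+1)|M|$ nodes.

The nodes of big type are closed under taking parents. On any branch, at most $\theta$ nodes have two big children, since otherwise two such nodes would share a type and $\varphi$ would ramify. So the big nodes lie on at most $c^\theta$ branches. The remaining nodes form subtrees of bounded size. Either the whole tree is one of these, or each hangs from a big node, which has at most $c$ children. Hence the smallest tree has at most $K|M|$ nodes, with $K$ depending only on $\varphi$.

Apply this bound with a smallest witness in $M$ in place of $M$. It follows that the smallest member of $\mathcal T$ mapping into $M$ has at most $K\cdot\mathrm{opt}(M)$ nodes. The algorithm returns its image. This proves Clause 1.

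**If $\varphi$ ramifies.** Take $y$ and $y'$ as in the criterion, and let $D$ be the subtree of the big child. Call the subtree at $y$, with $D$ and the subtree at $y'$ removed, a *segment*. Its *entry* is $y$ and its *exit* is the parent of $y'$.

Since the type of $D$ is big, pumping gives for every $m$ a tree $D_m$ of that type with height at least $m$ and at most $\kappa m$ nodes, for a constant $\kappa\ge1$. Let $T_{n,m}$ be obtained by repeating the segment $n$ times, attaching a copy of $D_m$ to each entry. It is accepted, so it is a minimal witness.

There is no top state on the path from entry to exit, since repetition would give a branch meeting more than $d$ cycles. Consequently no back transition leaves a segment or a copy of $D_m$. If one did, its two copies in $T_{2,m}$ would lead to the same top state, contradicting disjointness of cycles.

The image of the reachable part of a witness under a homomorphism is a witness. Minimality therefore gives:

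> $(\dagger)$ Under any homomorphism from a witness to $T_{n,m}$, every state of $T_{n,m}$ has a preimage reachable from the root.

*The ratio.* Identify all copies of $D_n$ in $T_{n,n}$. The resulting witness $M$ has $O(n)$ states. Consider a homomorphism from a tree-like witness to $M$. The tree path to a state mapped into $D_n$ enters $D_n$ from a unique segment, and back transitions respect this choice. The homomorphism thus lifts to $T_{n,n}$. By $(\dagger)$, $\mathrm{tl}(M)\ge n^2$, so the ratio is unbounded.

*Label Cover.* An instance is a biregular bipartite graph on $U$ and $V$, label sets $A$ and $B$, and a map $f_{uv}:A\to B$ for each edge. A labelling $\ell$ satisfies the edge $uv$ if $f_{uv}(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that can be satisfied. We use two standard consequences of the PCP theorem and parallel repetition [19, 8]:

- for every constant $\delta>0$, it is NP-hard to distinguish value 1 from value at most $\delta$;
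- for every $\varepsilon>0$, no polynomial-time algorithm distinguishes value 1 from value at most $2^{-\log^{1-\varepsilon}N}$ on instances of size $N$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

*The reduction.* Create a *block* for every $v\in V$ and every tuple $(u_0,\dots,u_c)$ of neighbours of $v$, repetitions allowed. A block has one *alternative* for each $b\in B$. An alternative is a chain of $c+1$ segments, numbered $0,\dots,c$.

Arrange the blocks in a sequence, with a single *separator* segment before, between and after them. The exit of a separator leads to every alternative of the next block, and every alternative leads to the next separator. Put this arrangement in place of the chain of segments of $T_{n,m}$, where $n$ is the number of segments on a route through it.

Add a copy $D_{u,a}$ of $D_m$ for each $u\in U$ and $a\in A$, and one further copy shared by all separators. In alternative $b$ of block $(v,u_0,\dots,u_c)$, give the entry of segment $j$ a transition to the root of each $D_{u_j,a}$ with $f_{u_jv}(a)=b$. Let $m$ be the number of states outside the copies of $D_m$. Since $c$ is fixed, the resulting model $M$ has polynomial size.

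*Completeness.* Suppose $\ell$ satisfies all edges. Keep alternative $\ell(v)$ in each block of $v$, and keep the copies $D_{u,\ell(u)}$ and the shared copy. This gives a homomorphic image of $T_{n,m}$. Hence $\mathrm{opt}(M)\le3\kappa m|U|$.

*Soundness.* Suppose $M$ contains a witness $E$ with at most $gm|U|$ states. We may take $E$ minimal. Let $\Lambda(u)$ be the set of labels $a$ such that $E$ contains at least $m$ states of $D_{u,a}$. Then $\sum_u|\Lambda(u)|\le g|U|$.

Give each of the $n$ segment positions its own duplicates of the parts of $E$ lying in copies of $D_m$. The result is bisimilar to $E$ and has a homomorphism to $T_{n,m}$. Apply $(\dagger)$ to a deepest state of the copy of $D_m$ at each position. It follows that, for each block and each $j$, some alternative $b$ is reachable in $E$ and has its segment $j$ pointing to some $D_{u_j,a}$ with $a\in\Lambda(u_j)$. In particular, $b\in f_{u_jv}(\Lambda(u_j))$.

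The exit of a separator has out-degree at most $c$ in $E$, so at most $c$ alternatives of each block are reachable. Two of the $c+1$ indices must use the same alternative. Thus in every block there are $j\ne j'$ such that $f_{u_jv}(\Lambda(u_j))$ and $f_{u_{j'}v}(\Lambda(u_{j'}))$ intersect.

Put $s=2(c+1)g$. Choose $v$ uniformly, and choose $u_0,\dots,u_c$ independently and uniformly among its neighbours. By biregularity, each $u_j$ is uniform in $U$. By Markov's inequality and a union bound, all $c+1$ lists have size at most $s$ with probability at least $1/2$. There are $c(c+1)/2$ pairs of indices. So for two independent neighbours of a random $v$, with probability at least $(c+1)^{-2}$, both lists have size at most $s$ and their projections intersect.

Label each $u$ by a random member of $\Lambda(u)$. Independently, label each $v$ by the projection of a random member of the list of a random neighbour. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least
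$$\frac1{(c+1)^2s^2}=\frac1{4(c+1)^4g^2}.$$

An approximation of $\mathrm{opt}$ within a factor $\rho$ therefore distinguishes value 1 from value below $1/\big(36\kappa^2(c+1)^4\rho^2\big)$. If $M$ does not satisfy $\varphi$ at all, which can be checked in polynomial time, the value is less than 1. Since $M$ has polynomial size, the two statements on Label Cover give the two lower bounds of Clause 2, the second with $\varepsilon/2$ in place of $\varepsilon$. ∎
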